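# A sharp lower bound on the estimated risk of Stein's raw covariance estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

Stein's estimator of a normal covariance matrix combines a "raw" shrinkage formula with an isotonizing algorithm. Rajaratnam and Vincenzi used the unbiased estimator of risk (UBEOR) under entropy loss to argue that the raw formula gains little over the maximum likelihood estimator (MLE). We bound this gain at every spectrum, for all sample sizes $n$ and dimensions $p$ with $n\ge p\ge2$. Let $K$ be the risk of the MLE, $M$ the minimax risk, and $\tau$ the logarithm of the sample condition number. Wherever it is defined, the UBEOR of the raw estimator is at least
$$M+(2\pi/\tau)^2e^{-\varepsilon}(K-M),$$
where $\varepsilon$ is explicit, does not depend on $n$, and tends to zero as $p\to\infty$ with $\tau$ bounded. The constant $2\pi$ cannot be increased. In high dimension, therefore, the raw UBEOR can fall below $K$ only if the condition number exceeds $e^{2\pi}-o(1)$, where $e^{2\pi}\approx535$. The same threshold governs the actual risk of the isotonized estimator when $p\to\infty$, the population condition number is bounded, and the population log-eigenvalues are separated by much more than $(\ln n)^{3/2}/\sqrt n$. We also find the large-$p$ volumes of the regions studied by Rajaratnam and Vincenzi, uniformly in $n$. Finally, we show that for large $p$ their observation that a UBEOR below $K$ implies correctly ordered estimates becomes valid only at $n\approx p^3/6$.

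*Keywords:* Stein's estimator, Unbiased estimator of risk, Isotonization, Minimax risk, Condition number

## 1. Introduction

The eigenvalues of a sample covariance matrix are more dispersed than those of the population, and many covariance estimators are designed to correct this. Under entropy loss the MLE has constant risk, and James and Stein [4] showed that the minimax risk is strictly smaller. Multiplying the sample eigenvalues by suitable fixed weights already yields a minimax estimator [2].

Stein [13] went further and let the weights depend on the data. He derived an unbiased estimator of the risk, discarded its derivative terms, and minimized the remainder. The resulting raw estimates can be negative or out of order, so they are passed through an isotonizing algorithm, which pools adjacent eigenvalues. The combined procedure performs very well in simulations [7]. Haff [3] obtained a related estimator by a variational argument.

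Rajaratnam and Vincenzi [11] asked how the credit for this performance should be divided between the two steps. For $p=2,3,4$ they mapped the region in which the UBEOR of the raw estimator is below the risk of the MLE. They found it to be small, to shrink with $p$, and to contain no order violations. For general $p$ they expanded the UBEOR for large $n$ and evaluated it at infinitely separated eigenvalues. Their paper is the work closest to ours. The role of isotonization was examined numerically in [10], and other estimators in the same framework were considered in [12]. A separate line of research constructs asymptotically optimal shrinkage rules that resemble smoothed versions of Stein's formula [5, 6], with convergence rates for nonlinear shrinkage given in [8]. Those results do not concern the unsmoothed formula. We know of no earlier bound on how much the raw formula can gain at a general spectrum.

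This paper has three components. The first is such a bound. We show that the derivative term which Stein discards is always at least twice as large as the amount by which the remaining terms fall below the minimax risk. Hence the raw UBEOR exceeds the minimax risk everywhere. We then bound the excess from below in terms of the condition number (Proposition 2), and show that geometric spectra attain the bound asymptotically when $p\to\infty$ and $n/(p\ln p)\to\infty$ (Proposition 3). This proves a strong form of the thesis of [11]. If $p$ is large enough and the sample condition number is at most $535$, then for every sample size the UBEOR of Stein's estimator can fall below the risk of the MLE only through pooling.

The second component concerns the regions mapped in [11], and here the low-dimensional picture does not persist. When $1\ll p\ll n\ll p^2$, the region in which the raw UBEOR beats the MLE fills almost the whole cube of eigenvalue ratios, and almost all of it consists of order violations (Proposition 5). The third component transfers the lower bound from the UBEOR to the risk, for population spectra that are separated enough to make pooling rare (Proposition 6 and Corollary 1).

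Our lower bounds do not limit what pooling can achieve. They are consistent with the large risk reductions observed for clustered spectra and small samples.

Section 2 fixes notation, and Section 3 derives an identity for the UBEOR. Sections 4, 5 and 6 present the three components in turn, and Section 7 concludes. All proofs are given in the Supplemental Material.

## 2. Preliminaries

Let $S\sim W_p(\Sigma,n)$ with $n\ge p\ge2$, and write $S=H\operatorname{diag}(\boldsymbol l)H^t$ with $H$ orthogonal and $l_1>\dots>l_p>0$. An orthogonally invariant estimator has the form $\widehat\Sigma=H\operatorname{diag}(\varphi_j(\boldsymbol l))H^t$. Its risk $R(\widehat\Sigma,\Sigma)$ is the expectation of the entropy loss
$$\operatorname{tr}(\widehat\Sigma\Sigma^{-1})-\ln\det(\widehat\Sigma\Sigma^{-1})-p.$$
Put $\psi_j=\varphi_j/l_j$ and $u_j=\ln l_j$. For sufficiently regular $\psi_j$, Stein's identity [13] states that $R=\mathbb E_\Sigma F(\boldsymbol l)$, where
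$$F=\sum_{j=1}^p\Big[\alpha_j\psi_j+2l_j\frac{\partial\psi_j}{\partial l_j}-\ln\psi_j\Big]-c_{p,n},\qquad c_{p,n}=p+\sum_{j=1}^p\mathbb E\ln\chi^2_{n-j+1},\tag{1}$$
$$\alpha_j=n-p+1+2l_j\sum_{i\ne j}\frac1{l_j-l_i}=n+\sum_{i\ne j}\coth\frac{u_j-u_i}2.\tag{2}$$
We shall use this identity only when each $\psi_j-1/n$ is smooth and compactly supported in $\{l_1>\dots>l_p>0\}$.

The MLE has $\psi_j=1/n$. Its risk $K$ and the minimax risk $M$ (see [4]) are
$$K=p+p\ln n-c_{p,n},\qquad M=p+\sum_{j=1}^p\ln\beta_j-c_{p,n},\qquad\text{where }\beta_j=n+p+1-2j.$$
The numbers $\beta_j-n$ are symmetric about zero, so $K-M=-\frac12\sum_j\ln[1-(\beta_j-n)^2/n^2]$. With $Q=\sum_j(\beta_j-n)^2=p(p^2-1)/3$, this gives
$$\frac Q{2n^2}\le K-M\le\frac Q{2(n^2-p^2)},\tag{3}$$
the upper bound being for $n>p$.

Stein's raw estimator has $\psi_j=1/\alpha_j$. Its UBEOR is defined on the set $\mathscr E_{p,n}$ where all $\alpha_j>0$, and by (1) it equals
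$$F^{\rm St}=p+T+\sum_{j=1}^p\ln\alpha_j-c_{p,n},\qquad T=\sum_{j=1}^p\frac{V_j}{\alpha_j^2},\qquad V_j=\sum_{i\ne j}\frac{4l_il_j}{(l_i-l_j)^2}.\tag{4}$$
Here $T$ is the derivative term that is ignored in the construction of the estimator.

If the values $l_j/\alpha_j$ are positive and nonincreasing, the isotonizing algorithm leaves them unchanged. Otherwise it partitions the indices into blocks of consecutive integers and assigns to each block the value $\sum l_j/\sum\alpha_j$, the sums being over the block. It stops when these values are positive and nonincreasing [7]. We need no further details of the algorithm.

The function $F^{\rm St}$ depends only on the ratios $x_j=l_{j+1}/l_j$, which range over the cube $(0,1)^{p-1}$. Following [11], we consider these subsets of the cube:

- $\Omega_{p,n}$, where all $\alpha_j>0$;
- $\Delta_{p,n}$, the part of $\Omega_{p,n}$ where $F^{\rm St}<K$;
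- $\Delta'_{p,n}$, the part of $\Delta_{p,n}$ where the order is preserved, that is, $x_j\alpha_j\le\alpha_{j+1}$ for all $j$;
- $\Gamma_{p,n}$, the part of $\Omega_{p,n}\setminus\Delta_{p,n}$ where the order is preserved.

Pooling occurs exactly outside $\Delta'_{p,n}\cup\Gamma_{p,n}$. For any strictly decreasing positive vector $\boldsymbol l$ we also write
$$\tau(\boldsymbol l)=\ln\frac{l_1}{l_p},\qquad g(\boldsymbol l)=\min_j\ln\frac{l_j}{l_{j+1}},\qquad U(\boldsymbol l)=\frac12\sum_jV_j=\sum_{i<j}\operatorname{csch}^2\frac{u_i-u_j}2.$$

## 3. The UBEOR of Stein's raw estimator: basic properties

The quantities $\alpha_j$ and $V_j$ can both be read off a single matrix whose spectrum does not depend on the data. Let $A$ be the antisymmetric matrix with entries
$$A_{ji}=\frac{2\sqrt{l_il_j}}{l_j-l_i}=\operatorname{csch}\frac{u_j-u_i}2\qquad(i\ne j),$$
so that $V_j=\sum_iA_{ji}^2$.

**Lemma 1.** *The eigenvalues of $\operatorname{diag}(\alpha_j)+A$ are $\beta_1,\dots,\beta_p$. In particular,*
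$$\sum_j(\alpha_j-n)^2=Q+\sum_jV_j.\tag{5}$$

The lemma is an instance of Calogero's representation of differential operators by matrices [1]. Matrices of this type are familiar as Lax matrices of integrable particle systems [9]. What we add is the following consequence for the UBEOR.

**Proposition 1.** *For all $n\ge p\ge2$ and $\boldsymbol l\in\mathscr E_{p,n}$,*
$$M+\tfrac12T\le F^{\rm St}\le M+T\qquad\text{and}\qquad\prod_j\alpha_j\le\prod_j\beta_j.$$

Since $T>0$, and $F^{\rm St}\to M$ as $\boldsymbol x\to\boldsymbol0$, the infimum of $F^{\rm St}$ is exactly $M$. The relative reduction $\kappa_0=(K-M)/K$, which [11] computes at the origin, therefore cannot be exceeded at any other spectrum. It is natural to measure the performance of the raw formula by the ratio
$$\frac{F^{\rm St}-M}{K-M},$$
which is always positive and is less than $1$ exactly on $\Delta_{p,n}$.

## 4. A lower bound for the UBEOR of Stein's raw estimator

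### 4.1. The case $p=2$

Here $V_1=V_2=V=4x_1/(1-x_1)^2$, and Lemma 1 gives $\alpha_1\alpha_2+V=n^2-1$. Thus
$$F^{\rm St}-M=\frac V{\alpha_1^2}+\frac V{\alpha_2^2}-\ln\Big(1+\frac V{\alpha_1\alpha_2}\Big).$$
As $n\to\infty$ the ratio $(F^{\rm St}-M)/(K-M)$ tends to $V$. This limit is less than $1$ exactly when $l_1/l_2>3+2\sqrt2\approx5.83$, which recovers the value found in [11]. We now look for the counterpart of this number in arbitrary dimension.

### 4.2. The arbitrary $p$ case

Two estimates are needed. The first removes the sample size from the problem.

**Lemma 2.** *Let $n\ge p\ge2$ and $\gamma_0=2(K-M)/p$. Then $e^{\gamma_0}/n^2\ge3\gamma_0/p^2$.*

The second says that, for a given condition number and large $p$, equally spaced log-eigenvalues nearly minimize the geometric mean of the $V_j$. Put
$$\varepsilon_p(\tau)=\frac{2(2+\ln p)(2+\ln p+\tau)}p.$$

**Lemma 3.** *For all $p\ge2$ and $l_1>\dots>l_p>0$, with $\tau=\tau(\boldsymbol l)$,*
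$$\Big(\prod_jV_j\Big)^{1/p}\ge\frac{4\pi^2p^2}{3\tau^2}\,e^{-\varepsilon_p(\tau)}.$$

Together with Proposition 1, these yield our main result.

**Proposition 2.** *For all $n\ge p\ge2$ and $\boldsymbol l\in\mathscr E_{p,n}$, with $\tau=\ln(l_1/l_p)$,*
$$F^{\rm St}(\boldsymbol l)\ \ge\ M+\Big(\frac{2\pi}\tau\Big)^2e^{-\varepsilon_p(\tau)}\,(K-M).\tag{6}$$
*In particular, for each $\kappa<e^{2\pi}$ there is a $p_0$ such that $F^{\rm St}(\boldsymbol l)>K$ whenever $n\ge p\ge p_0$, $\boldsymbol l\in\mathscr E_{p,n}$ and $l_1/l_p\le\kappa$.*

To show that the constant is optimal, we use a version of the large-$n$ expansion of [11] that is uniform in $p$.

**Lemma 4.** *Let $\rho=p+4(1+\ln p)/g(\boldsymbol l)$. Then $|\alpha_j-n|\le\rho$ for all $j$. If $\rho\le n/2$, then $\boldsymbol l\in\mathscr E_{p,n}$ and*
$$F^{\rm St}(\boldsymbol l)-M=\big(1+O(\rho/n)\big)\frac{U(\boldsymbol l)}{n^2},$$
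*with an absolute implied constant.*

**Proposition 3.** *Fix $\tau>0$ and let $l_j=e^{-\tau(j-1)/(p-1)}$. If $p\to\infty$ and $n/(p\ln p)\to\infty$, then eventually $\boldsymbol l\in\mathscr E_{p,n}$, and*
$$\frac{F^{\rm St}(\boldsymbol l)-M}{K-M}\longrightarrow\Big(\frac{2\pi}\tau\Big)^2.$$

Thus (6) is asymptotically attained at every fixed condition number. In the large-$p$ limit, the greatest fraction of the gain $K-M$ that the raw UBEOR can realize at condition number $\kappa$, over all spectra and all sample sizes, is exactly $1-(2\pi/\ln\kappa)^2$. This fraction is negative below $\kappa=e^{2\pi}=535.49\ldots$, and it reaches one half only at $\kappa\approx7200$.

## 5. A study of the regions $\Delta_{p,n}$, $\Delta'_{p,n}$ and $\Gamma_{p,n}$

### 5.1. The case $p=4$

On the basis of the cases examined there, it was observed in [11] that $\Delta'_{p,n}=\Delta_{p,n}$. This fails already for $p=n=4$. Let $x_1=1/2$ and $x_2,x_3\to0$. In the limit, $(\alpha_j)=(9,3,3,1)$ and $(V_j)=(8,8,0,0)$, so
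$$F^{\rm St}-K=\frac{80}{81}+\ln\frac{81}{256}\approx-0.163,\qquad\text{while}\qquad\frac{l_1}{\alpha_1}=\frac{l_1}9<\frac{l_1}6=\frac{l_2}{\alpha_2}.$$
By continuity, $\Delta_{4,4}\setminus\Delta'_{4,4}$ contains an open set.

### 5.2. The arbitrary $p$ case

For large $p$, the observation becomes true at a sample size close to $p^3/6$.

**Proposition 4.**

*(a) If $p\ge7$ and $p\le n\le p(p^2-1)/6$, then $\Delta'_{p,n}\ne\Delta_{p,n}$.*

*(b) If $p\ge2$ and $n\ge p^3/6+10p^{3/2}$, then $\Delta'_{p,n}=\Delta_{p,n}$.*

The volumes of the regions were computed numerically in [11] for $p\le4$. In high dimension they take a simple form.

**Proposition 5.** *Uniformly in $n\ge p$, and up to errors $O(p^{-1/4})$,*
$$\operatorname{vol}(\Omega_{p,n})=\operatorname{vol}(\Delta_{p,n})=\frac{n-p}{n+p},\qquad\operatorname{vol}(\Delta'_{p,n})=e^{-2p/\sqrt n},\qquad\operatorname{vol}(\Gamma_{p,n})=0.$$

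Several low-dimensional trends are therefore reversed.

1. The volume of $\Delta_{p,n}$ does not always decrease with $p$. For $n=p^2\to\infty$ it tends to $1$, whereas $\operatorname{vol}(\Delta_{2,n})\to3-2\sqrt2$ by [11].
2. When $1\ll p\ll n\ll p^2$, the volume of $\Delta_{p,n}\setminus\Delta'_{p,n}$ tends to $1$.
3. The intermediate region $\Gamma_{p,n}$, which can cover more than 40% of the cube for $p=3$ [11], has vanishing volume.

There is no conflict with Proposition 2. A uniformly chosen point of the cube has $\tau\approx p$, so volume gives almost all its weight to exponentially ill-conditioned spectra. In high dimension it says little about the well-conditioned spectra that Proposition 2 excludes from $\Delta_{p,n}$.

## 6. Validation of the lower bound at the level of risk functions

### 6.1. Separated population eigenvalues

Call an orthogonally invariant estimator a *repair* of the raw estimator if it has two properties:

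- it equals the raw estimator whenever the raw values are positive and nonincreasing;
- it always satisfies $l_p/n\le\varphi_j\le l_1/n$.

Stein's isotonized estimator is a repair. Indeed, (2) gives $\sum_{j\le k}\alpha_j\ge nk$, with equality for $k=p$. So the value on the first block is at most $l_1/n$, and the value on the last block, being positive, is at least $l_p/n$.

**Proposition 6.** *Let $n\to\infty$, and let $p\ge2$ and $\Sigma$ be allowed to depend on $n$. Suppose that the eigenvalues $\lambda_1>\dots>\lambda_p$ of $\Sigma$ satisfy*
$$\tau(\boldsymbol\lambda)=O(1),\qquad\frac{n\,g(\boldsymbol\lambda)^2}{(\ln n)^3}\to\infty.\tag{7}$$
*Then every repair $\widehat\Sigma$ satisfies*
$$R(\widehat\Sigma,\Sigma)=M+(1+o(1))\frac{U(\boldsymbol\lambda)}{n^2}.$$

For fixed $p$ this leads to an explicit threshold. Define $\tau_p>0$ by
$$\tau_p^2=\frac{24}{p(p-1)(p+2)}\sum_{k=1}^{p-1}\frac{(p-k)^3}{k^2}.$$
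By dominated convergence, $\tau_p\to2\pi$.

**Corollary 1.** *Let $\widehat\Sigma$ be Stein's isotonized estimator, or any other repair.*

*(a) Fix $p\ge2$ and a matrix $\Sigma$ with distinct eigenvalues and condition number below $e^{\tau_p}$. Then $R(\widehat\Sigma,\Sigma)>K$ for all sufficiently large $n$.*

*(b) Assume (7), $p\to\infty$ and $\tau(\boldsymbol\lambda)\to\tau>0$. Then*
$$\liminf\frac{R(\widehat\Sigma,\Sigma)-M}{K-M}\ge\Big(\frac{2\pi}\tau\Big)^2.$$
*If moreover $\Sigma=\operatorname{diag}(1,r,\dots,r^{p-1})$, the ratio converges to $(2\pi/\tau)^2$.*

The geometric spectra in (b) are the test family of [11]. For them, condition (7) amounts to $n\gg p^2(\ln n)^3$. In this regime, as $p\to\infty$, Stein's estimator is eventually worse than the MLE if the limiting condition number is below $e^{2\pi}$, and eventually better if it is above. Replacing the isotonizing algorithm by another repair does not move the threshold. The risk differences involved are of order $p/n$ relative to $K$.

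### 6.2. Moderate dimensions and Lin and Perlman's example

The threshold in part (a) is substantial well before the limit is reached. For $p=6$, $20$ and $100$, the number $e^{\tau_p}$ exceeds $44$, $182$ and $395$, respectively.

One of the test matrices of Lin and Perlman [7], denoted $\Sigma_3$ in [11], has $p=6$ and all adjacent ratios equal to $1/2$. Its condition number is $32$, so part (a) applies. Here $U(\boldsymbol\lambda)\approx49.8$, $Q/2=35$ and $K\sim21/n$. To leading order the percentage reduction in risk is therefore $-70/n$, or $-0.7$ at $n=100$. The simulated value in [11] is $-0.9$. By part (a), the eventual loss occurs for every $6\times6$ matrix with distinct eigenvalues and condition number at most $44$.

## 7. Summary and concluding remarks

The UBEOR of Stein's raw estimator exceeds the minimax risk wherever it is defined. The excess obeys the lower bound (6) for all $n\ge p\ge2$, and the constant in that bound is optimal. The resulting large-$p$ threshold $e^{2\pi}$ also applies to the risk of the isotonized estimator under the separation condition (7). These results support the conclusion of [11] that isotonization is essential, and they identify a range of spectra on which every gain in the UBEOR requires pooling. The volume trends and the identity $\Delta'_{p,n}=\Delta_{p,n}$ seen in small dimensions, however, do not extend to general $p$ and $n$.

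Two questions remain. When $p/n$ tends to a positive limit, (6) holds, but we have not determined the best bound for that particular limit. We have also not decided whether $\Delta_{p,n}$ is always connected, as it appears to be for $p\le4$.

# Supplemental Material

## A. Proofs for Section 3

**Proof of Lemma 1.** Consider the operator $\mathcal Dq=(n-p+1)q+2zq'$ on polynomials $q(z)$ of degree less than $p$. The monomials are eigenvectors, and the eigenvalues are $\beta_1,\dots,\beta_p$.

Let $P(z)=\prod_i(z-l_i)$. In the Lagrange basis $q_i(z)=P(z)/[(z-l_i)P'(l_i)]$, the matrix of $\mathcal D$ has $(j,i)$ entry $(\mathcal Dq_i)(l_j)$. For $i=j$ this is $\alpha_j$. For $i\ne j$ it is
$$\frac{2l_jP'(l_j)}{(l_j-l_i)P'(l_i)}=\frac{d_j}{d_i}A_{ji},\qquad d_j=\sqrt{l_j}\,P'(l_j).$$
Hence the matrix is similar to $\operatorname{diag}(\alpha_j)+A$. Taking the trace of the square of $\operatorname{diag}(\alpha_j-n)+A$ gives (5). □

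**Proof of Proposition 1.** Let $B_{ji}=A_{ji}/\sqrt{\alpha_i\alpha_j}$. The matrix $B$ is real and antisymmetric, so its nonzero eigenvalues come in pairs $\pm\mathrm ib_k$ with $b_k$ real. By Lemma 1,
$$\prod_j\beta_j=\det(I+B)\prod_j\alpha_j=\prod_k(1+b_k^2)\prod_j\alpha_j.$$
This proves the product inequality. Combined with (4), it also gives
$$F^{\rm St}-M=T-\sum_k\ln(1+b_k^2).\tag{A.1}$$
Finally,
$$0\le\sum_k\ln(1+b_k^2)\le\sum_kb_k^2=\sum_{i<j}\frac{A_{ij}^2}{\alpha_i\alpha_j}\le\frac12\sum_{i<j}A_{ij}^2\Big(\frac1{\alpha_i^2}+\frac1{\alpha_j^2}\Big)=\frac T2.\qquad\square$$

## B. Proofs for Section 4

**Proof of Lemma 2.** For $0<x\le1$ define the increasing function
$$\gamma(x)=-\int_0^1\ln(1-xt^2)\,dt=\sum_{k\ge1}\frac{x^k}{k(2k+1)},$$
and put $\gamma_1=\gamma(1)=2-2\ln2<1$. The numbers $\beta_j-n$ are the midpoints of $p$ intervals of length $2$ that partition $[-p,p]$. Since $-\ln(1+t/n)$ is convex,
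$$\gamma_0\le-\frac1p\int_{-p}^p\ln(1+t/n)\,dt=\gamma(p^2/n^2).$$
The function $te^{-t}$ increases on $[0,1]$. It therefore suffices to prove that $3\gamma(x)e^{-\gamma(x)}\le x$, that is,
$$D(x):=\ln x-\ln(3\gamma(x))+\gamma(x)\ge0\qquad(0<x\le1).$$

Near zero, $D(x)=x/30+O(x^2)>0$. Also $D(1)>0$, because
$$e^{\gamma_1}=e^2/4>1.847>1.842>3\gamma_1.$$
The series shows that $2x\gamma'+\gamma=-\ln(1-x)$. At a zero of $D$ we have $x=3\gamma e^{-\gamma}$, and hence
$$xD'(x)=\frac{1-\gamma}{2\gamma}\,N(\gamma),\qquad N(t)=\frac{2t}{1-t}+\ln(e^t-3t).\tag{B.1}$$
The function $N$ is defined on $[0,\gamma_1]$, since $e^t-3t$ decreases there and is positive at $\gamma_1$.

Say that a function on $(0,\gamma_1]$ has property $(*)$ if, once it is nonpositive at some point, it is negative at all later points. By the mean value theorem, if $f(0)=0$ and $f'$ has property $(*)$, then so does $f$. Now $N'$ has the sign of
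$$J(t)=e^t(3-2t+t^2)-3-3t^2.$$
The derivative $J'(t)=e^t(1+t^2)-6t$ is convex on $[0,\gamma_1]$ and negative at $\gamma_1$, so it has property $(*)$. Since $J(0)=N(0)=0$, the functions $J$, $N'$ and $N$ have it in turn.

Suppose that $D$ is negative somewhere. Then it is negative on an interval whose endpoints $0<a<a'<1$ are zeros of $D$, and $D'(a)\le0\le D'(a')$. By (B.1), $N(\gamma(a))\le0\le N(\gamma(a'))$, which contradicts $(*)$. □

**Proof of Lemma 3.** For $i\ne j$ put $u_{ij}=|u_i-u_j|$ and $w_{ij}=3/[\pi^2(i-j)^2]$. Let
$$z_j=\sum_{i\ne j}w_{ij}\in(0,1),\qquad V_*=\frac{4\pi^2p^2}{3\tau^2},\qquad\eta=\frac6{\pi^2}(2+\ln p).$$
The total missing weight is
$$d:=\sum_j(1-z_j)=\frac6{\pi^2}\sum_{k\ge1}\frac{\min(k,p)}{k^2}\le\eta.$$
Each adjacent gap is counted in at most $k$ of the differences $u_j-u_{j+k}$, so
$$\sum_{j=1}^{p-k}(u_j-u_{j+k})\le k\tau.\tag{B.2}$$
Summing over ordered pairs, we deduce that
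$$\sum_{i\ne j}w_{ij}\frac{u_{ij}}{|i-j|}\le\tau,\qquad\sum_{i\ne j}w_{ij}u_{ij}\le\eta\tau.\tag{B.3}$$

The inequalities $\operatorname{csch}^2(s/2)\ge4e^{-s}/s^2$ and $\ln t\le t-1$ give
$$\ln\frac{A_{ij}^2}{w_{ij}V_*}\ge-2\ln\frac{p\,u_{ij}}{\tau|i-j|}-u_{ij}\ge2-\frac{2p\,u_{ij}}{\tau|i-j|}-u_{ij}.$$
By Jensen's inequality with weights $w_{ij}/z_j$, and because $z\ln z\ge z-1$,
$$z_j\ln\frac{V_j}{V_*}\ge\sum_{i\ne j}w_{ij}\ln\frac{A_{ij}^2}{w_{ij}V_*}-(1-z_j).$$
Moreover $V_j\ge\operatorname{csch}^2(\tau/2)\ge4e^{-\tau}/\tau^2$, so
$$(1-z_j)\ln\frac{V_j}{V_*}\ge-(1-z_j)\Big(\ln\frac{\pi^2p^2}3+\tau\Big).$$
Add the last two displays, sum over $j$, and use (B.3). This gives
$$\begin{aligned}\sum_j\ln\frac{V_j}{V_*}&\ge2(p-d)-2p-\eta\tau-d\Big(1+\ln\frac{\pi^2p^2}3+\tau\Big)\\&\ge-\eta\,(4.2+2\ln p+2\tau)\ \ge\ -p\,\varepsilon_p(\tau).\qquad\square\end{aligned}$$

**Proof of Proposition 2.** Write $\overline V=(\prod_jV_j)^{1/p}$. By Proposition 1,
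$$\Big(\prod_j\alpha_j\Big)^{2/p}\le\Big(\prod_j\beta_j\Big)^{2/p}=n^2e^{-\gamma_0}.$$
Proposition 1, the arithmetic–geometric mean inequality and Lemma 2 now give
$$F^{\rm St}-M\ge\frac T2\ge\frac p2\,\overline V\,\frac{e^{\gamma_0}}{n^2}\ge\frac{3\overline V}{p^2}(K-M).$$
Lemma 3 yields (6). For $\tau\le\ln\kappa<2\pi$, the factor $(2\pi/\tau)^2e^{-\varepsilon_p(\tau)}$ is at least its value at $\tau=\ln\kappa$, which exceeds $1$ for large $p$. □

**Proof of Lemma 4.** For $t>0$ we have $\operatorname{csch}t\le\coth t\le1+1/t$. Since $|u_i-u_j|\ge|i-j|\,g(\boldsymbol l)$, both $|\alpha_j-n|$ and $\sum_i|A_{ji}|$ are at most $\rho$.

If $\rho\le n/2$, it follows that
$$T=(1+O(\rho/n))\frac{2U}{n^2},\qquad\sum_kb_k^2=(1+O(\rho/n))\frac U{n^2}.$$
Each $|b_k|$ is at most the largest absolute row sum of $B$, which is at most $2\rho/n$. Hence $\ln(1+b_k^2)=(1+O(\rho^2/n^2))\,b_k^2$. The claim follows from (A.1). □

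**Proof of Proposition 3.** Here $\rho=O(p\ln p)=o(n)$, so Lemma 4 applies. Since $\operatorname{csch}t\le1/t$, dominated convergence gives
$$\frac U{p^3}=\sum_{k=1}^{p-1}\frac{p-k}{p^3}\operatorname{csch}^2\frac{k\tau}{2(p-1)}\longrightarrow\sum_{k\ge1}\frac4{k^2\tau^2}=\frac{2\pi^2}{3\tau^2}.\tag{B.4}$$
By (3), $K-M\sim p^3/(6n^2)$. Dividing gives the result. □

## C. Proofs for Section 5

**Proof of Proposition 4.** Put $c_j=(1+x_j)/(1-x_j)$, so that $A_{j,j+1}^2=c_j^2-1$. On $\Omega_{p,n}$, the order is violated at $j$ exactly when
$$c_j(\alpha_j-\alpha_{j+1})>\alpha_j+\alpha_{j+1}.\tag{C.1}$$

(a) Put $m=n+p-2$ and let $x_2,\dots,x_{p-1}\to0$. In the limit,
$$\alpha_1=m+c_1,\qquad\alpha_2=m-c_1,\qquad V_1=V_2=c_1^2-1,$$
while $\alpha_j=\beta_j$ and $V_j=0$ for $j\ge3$. Condition (C.1) at $j=1$ becomes $c_1^2>m$. At $c_1^2=m$ all $\alpha_j$ are positive, and
$$F^{\rm St}-M=\frac2m+\frac4{m(m-1)}-\ln\Big(1+\frac1m\Big)\le\frac1m+\frac4{m(m-1)}+\frac1{2m^2}<\frac1{m-5}.$$
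Since $p\ge7$ and $n\le Q/2$, (3) gives
$$\frac1{m-5}\le\frac1n\le\frac Q{2n^2}\le K-M.$$
Taking $c_1$ slightly larger than $\sqrt m$, and then $x_2,\dots,x_{p-1}$ sufficiently small, produces a point of $\Delta_{p,n}\setminus\Delta'_{p,n}$.

(b) Let $\boldsymbol x\in\Delta_{p,n}$ and $h=\max_j|\alpha_j-n|$. By Proposition 1 and (3),
$$T<\frac Q{n^2-p^2}\le\frac{2Q}{n^2}.\tag{C.2}$$
By (5), $h^2\le Q+(n+h)^2T$, so $h\le\sqrt Q+\sqrt{2Q}\,(1+h/n)$. Since $\sqrt{2Q}\le n/2$, we obtain $h\le5\sqrt Q\le3p^{3/2}$.

The function $\coth$ decreases on each half-line, so (2) gives $\alpha_j-\alpha_{j+1}\le2c_j$. If (C.1) holds for some $j$, then $c_j^2>n-h$, and hence
$$T>\frac{2(n-h-1)}{(n+h)^2}.$$
Comparing with (C.2), we find
$$\frac Q2>n\Big(1-\frac{h+1}n\Big)\Big(1-\frac{p^2}{n^2}\Big)\Big(1-\frac{2h}n\Big)\ge n-3h-1-\frac{p^2}n\ge n-10p^{3/2}.$$
This contradicts the hypothesis on $n$. □

**Proof of Proposition 5.** We may assume that $p$ exceeds an absolute constant. Let $\boldsymbol x$ be uniform on the cube. The gaps $s_j=-\ln x_j$ are then independent standard exponential variables. Put
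$$b=p^{3/4},\qquad y_j=\frac2{e^{s_j}-1}\quad(1\le j<p),\qquad y_0=y_p=0.$$
For $a>0$ and $1\le j<p$ we have $\mathbb P(y_j<a)=a/(a+2)$.

*Step 1: a typical event.* Let $\mathcal G$ be the event that
$$s_j+s_{j+1}\ge p^{-5/8}\ \text{ for all }j\le p-2,\qquad\text{and}\qquad\sum_js_j^{-2}\le\frac{p^{5/2}}{100}.$$
The first condition fails with probability at most $p\cdot p^{-5/4}$. For the second, note that
$$\mathbb P\Big(\sum_js_j^{-2}>t\Big)\le p\,\mathbb E\min\Big(1,\frac1{ts_1^2}\Big)\le\frac{2p}{\sqrt t}.$$
Hence $\mathbb P(\mathcal G^c)=O(p^{-1/4})$.

By (2),
$$\alpha_j=\beta_j+\sum_{i>j}\frac2{e^{u_j-u_i}-1}-\sum_{i<j}\frac2{e^{u_i-u_j}-1}.$$
On $\mathcal G$, a term with $|i-j|=k\ge2$ is at most $2p^{5/8}/\lfloor k/2\rfloor$. Also, of any two adjacent gaps, one is at least $p^{-5/8}/2$. Thus on $\mathcal G$,
$$|\alpha_j-(\beta_j+y_j-y_{j-1})|\le b,\qquad\min(y_{j-1},y_j)\le b.\tag{C.3}$$

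By convexity, $(u_j-u_{j+k})^{-2}\le k^{-3}\sum_{i=j}^{j+k-1}s_i^{-2}$. It follows that $\sum_jV_j\le(4\pi^2/3)\sum_js_j^{-2}$. If $\mathcal G$ occurs and $\min_j\alpha_j\ge np^{-1/4}$, then $T\le0.14\,p^3/n^2<K-M$ by (3). Proposition 1 therefore gives
$$\mathcal G\cap\{\min_j\alpha_j\ge np^{-1/4}\}\subset\Delta_{p,n}.\tag{C.4}$$

*Step 2: the sets $\Omega_{p,n}$ and $\Delta_{p,n}$.* For $t>-\beta_p$, let $\mathcal A_t$ be the event that $y_{j-1}<\beta_j+t$ for all $j=2,\dots,p$. Its probability is a telescoping product:
$$\mathbb P(\mathcal A_t)=\prod_{j=2}^p\frac{\beta_j+t}{\beta_j+t+2}=\frac{n-p+1+t}{n+p-1+t}.$$
If also $|t|\le2np^{-1/4}$, this equals $(n-p)/(n+p)+O(p^{-1/4})$.

By (C.3), $\mathcal G\cap\Omega_{p,n}\subset\mathcal A_{2b}$. Since $b\le np^{-1/4}$, this gives the upper bound for both volumes.

For the lower bound take $t=-2np^{-1/4}$. If $t\le-\beta_p$, then $(n-p)/(n+p)=O(p^{-1/4})$ and there is nothing to prove. Otherwise (C.3), (C.4) and $\alpha_1\ge n$ give $\mathcal G\cap\mathcal A_t\subset\Delta_{p,n}$.

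*Step 3: order preservation.* Let $\mathcal O=\Delta'_{p,n}\cup\Gamma_{p,n}$. Since $x_j=y_j/(y_j+2)$, the order condition at $j$ reads
$$y_j(\alpha_j-\alpha_{j+1})\le2\alpha_{j+1}.\tag{C.5}$$

Suppose that $\mathcal G\cap\mathcal O$ occurs and $y_j>3b$. By (C.3) we have $y_{j\pm1}\le b$, and hence $\alpha_j-\alpha_{j+1}\ge2y_j-4b$ and $\alpha_{j+1}\le n+p$. So (C.5) forces $y_j(y_j-2b)\le n+p$. Therefore
$$\max_jy_j\le\sqrt n+3b\quad\text{on }\mathcal G\cap\mathcal O.\tag{C.6}$$

Conversely, suppose that $\mathcal G$ occurs and $\max_jy_j\le a:=\sqrt n-3b$, so that $a>0$. By (C.3), the left side of (C.5) is at most $2a(a+b+1)$, and the right side is at least $2(n-p-a-b)$. The latter number is the larger, because $n=(a+3b)^2$. Hence all $\alpha_j$ are positive and $\boldsymbol x\in\mathcal O$.

For $a>0$,
$$e^{-2(p-1)/a}\le\mathbb P\big(\max_jy_j\le a\big)=\Big(\frac a{a+2}\Big)^{p-1}\le e^{-2(p-1)/(a+2)}.$$
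The function $a\mapsto e^{-2(p-1)/a}$, extended by zero to $a\le0$, has Lipschitz constant $O(1/p)$. Replacing $p-1$ by $p$ changes it by $O(1/p)$. Consequently
$$\operatorname{vol}(\mathcal O)=e^{-2p/\sqrt n}+O(p^{-1/4}).$$

*Step 4: the set $\Gamma_{p,n}$.* If $n<2p$, Step 3 gives $\operatorname{vol}(\mathcal O)=O(p^{-1/4})$. If $n\ge2p$, then on $\mathcal G\cap\mathcal O$ the bounds (C.3) and (C.6) give
$$\alpha_j\ge n-p-\sqrt n-4b\ge np^{-1/4},$$
so $\boldsymbol x\in\Delta_{p,n}$ by (C.4). In either case $\operatorname{vol}(\Gamma_{p,n})=O(p^{-1/4})$. The formula for $\operatorname{vol}(\Delta'_{p,n})$ now follows from Step 3. □

## D. Proofs for Section 6

**Proof of Proposition 6.** By invariance we may take $\Sigma=\operatorname{diag}(\boldsymbol\lambda)$. Write $g=g(\boldsymbol\lambda)$. Since $(p-1)g\le\tau(\boldsymbol\lambda)=O(1)$, we have $g=O(1)$ and $p=O(1/g)=o(\sqrt n)$. For $0<t<1/2$ define
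$$\mathcal B_t=\{\boldsymbol l:|\ln(l_j/(n\lambda_j))|\le tg\ \text{ for all }j\}.$$

*Step 1: location of the sample eigenvalues.* Let $W=\Sigma^{-1/2}S\Sigma^{-1/2}/n=I+Z$. By Bernstein's inequality and a union bound, there is a constant $C$ such that, for large $n$ and with probability at least $1-n^{-8}$,
$$\max_{i,j}|Z_{ij}|\le\zeta:=C\sqrt{(\ln n)/n}.$$
Assume that this event occurs. Put $\delta=(\zeta\ln n/g)^{1/2}$, which tends to zero by (7).

Let $z=\lambda_je^{\pm\delta g}$, and let $Y$ be the diagonal matrix with entries $|1-z/\lambda_i|^{-1}$. Since $|1-e^t|^{-1}\le1+1/|t|$,
$$\operatorname{tr}Y\le p+\frac1{\delta g}+\frac{4(1+\ln p)}g=O\Big(\frac{\ln n}{\delta g}\Big).$$
The Frobenius norm of $Y^{1/2}ZY^{1/2}$ is thus at most $\zeta\operatorname{tr}Y=O(\delta)$, which is eventually less than $1$. The matrix $S/n-zI$ is congruent to
$$\operatorname{diag}\big(\operatorname{sign}(\lambda_i-z)\big)+Y^{1/2}ZY^{1/2},$$
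so it has the same inertia as $\Sigma-zI$. Applying this for every $j$ and both signs gives
$$\mathbb P(\boldsymbol l\notin\mathcal B_\delta)\le n^{-8}.\tag{D.1}$$

*Step 2: the raw estimator near the population spectrum.* On $\mathcal B_{1/3}$ we have $g(\boldsymbol l)\ge g/3$. The quantity $\rho$ of Lemma 4 therefore satisfies
$$\frac\rho n=O\Big(\frac{\ln n}{ng}\Big)=o(g).$$
Hence $\alpha_j=n(1+o(g))$ uniformly. For large $n$ it follows that $\alpha_j>0$ and $\ln(\alpha_j/\alpha_{j+1})<g/3$. So the raw values are positive and ordered on $\mathcal B_{1/3}$, and $\widehat\Sigma$ equals the raw estimator there.

On $\mathcal B_\delta$, each $\ln(l_i/l_j)$ equals $(1+O(\delta))\ln(\lambda_i/\lambda_j)$. These logarithms are bounded, so $U(\boldsymbol l)=(1+O(\delta))U(\boldsymbol\lambda)$. By Lemma 4, uniformly on $\mathcal B_\delta$,
$$F^{\rm St}-M=(1+o(1))\frac{U(\boldsymbol\lambda)}{n^2}.\tag{D.2}$$

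*Step 3: a smooth comparison estimator.* Fix a smooth function $\chi_0:\mathbb R\to[0,1]$ that equals $1$ on $[-1/4,1/4]$ and is supported in $(-1/3,1/3)$. Define $\widetilde\Sigma$ by
$$\widetilde\psi_j=\frac1n+\Big(\frac1{\alpha_j}-\frac1n\Big)\prod_{i=1}^p\chi_0\Big(\frac{\ln(l_i/(n\lambda_i))}g\Big)$$
on $\mathcal B_{1/3}$, and by $\widetilde\psi_j=1/n$ elsewhere. Stein's identity applies to this estimator. Its UBEOR $\widetilde F$ equals $F^{\rm St}$ on $\mathcal B_\delta$ and $K$ outside $\mathcal B_{1/3}$.

On $\mathcal B_{1/3}$, the terms $\alpha_j\widetilde\psi_j$ and $\ln(n\widetilde\psi_j)$ are bounded. Since $V_j=O(g^{-2})$ there,
$$l_j\frac{\partial\widetilde\psi_j}{\partial l_j}=O\Big(\frac1{ng}+\frac{V_j}{n^2}\Big)=O(1).$$
Together with (3), this shows that $\widetilde F-M=O(p)$ everywhere. By (D.1) and (D.2),
$$R(\widetilde\Sigma,\Sigma)-M=(1+o(1))\frac{U(\boldsymbol\lambda)}{n^2}+O(n^{-7}).$$

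*Step 4: comparison of the losses.* The eigenvalues of both $\widehat\Sigma$ and $\widetilde\Sigma$ lie in $[l_p/(2n),\,2l_1/n]$. Since $0\le\mu-1-\ln\mu\le\mu+1/\mu$ for $\mu>0$, both losses are at most
$$2p\,e^{\tau(\boldsymbol\lambda)}\big(\operatorname{tr}W+\operatorname{tr}W^{-1}\big).$$
The diagonal entries of $W$ and $W^{-1}$ are distributed as $\chi^2_n/n$ and $n/\chi^2_{n-p+1}$, and their second moments are bounded. So both losses have $L^2$ norm $O(p^2)=O(n)$.

The two estimators agree on $\mathcal B_\delta$. By (D.1) and the Cauchy–Schwarz inequality, their risks differ by $O(n^{-3})$. Finally, $U(\boldsymbol\lambda)\ge\operatorname{csch}^2(\tau(\boldsymbol\lambda)/2)$ is bounded away from zero, so the additive errors are $o(U(\boldsymbol\lambda)/n^2)$. □

**Proof of Corollary 1.** (a) Condition (7) holds for fixed $\Sigma$. By Proposition 6 and (3),
$$n^2(R-K)\to U(\boldsymbol\lambda)-Q/2.$$
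The partial fraction expansion of $\operatorname{csch}^2$ gives
$$\operatorname{csch}^2t=\frac1{t^2}+2\sum_{k\ge1}\frac{t^2-k^2\pi^2}{(t^2+k^2\pi^2)^2}\ge\frac1{t^2}-\frac13.$$
Apply this to each pair $i<j$. For the $p-k$ pairs with $j-i=k$, use Jensen's inequality and (B.2). The result is
$$U(\boldsymbol\lambda)\ge\frac4{\tau(\boldsymbol\lambda)^2}\sum_{k=1}^{p-1}\frac{(p-k)^3}{k^2}-\frac{p(p-1)}6.\tag{D.3}$$
The right side exceeds $Q/2=p(p^2-1)/6$ exactly when $\tau(\boldsymbol\lambda)<\tau_p$.

(b) By Proposition 6 and (3), the ratio in question equals $(1+o(1))\,6U(\boldsymbol\lambda)/p^3$. The lower bound follows from (D.3). The limit for geometric spectra follows from the calculation (B.4), which remains valid when $\tau(\boldsymbol\lambda)\to\tau>0$. □
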